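# LOWER BOUNDS FOR EXTRAPOLATION-BASED PATH-FOLLOWING IN STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for Lavrentiev-regularized state constrained Poisson control is studied in function space as the regularization parameter $\epsilon$ vanishes. Two examples with fixed $C^\infty$ data are constructed. In the first, strict complementarity holds for all small $\epsilon>0$, yet path-following needs at least $\epsilon^{-1/2+o(1)}$ Newton steps to reach the parameter $\epsilon$. The bound covers all decreasing parameter sequences and all consistent linear extrapolation and damping rules with polynomially bounded coefficients. It assumes that these rules use only parameters below a fixed power of the current one, and that each subproblem is solved to sufficiently high polynomial accuracy. In the second example, the previous solutions are exact and the parameter steps lie between fixed powers of $\epsilon$. Classical continuation then attains every polynomial accuracy in one Newton step, whereas secant extrapolation needs at least $c\,\epsilon^{-1/2}|\log\epsilon|^{-4}$ steps to reduce its initial error by more than a fixed factor.

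**Mathematics Subject Classification.** 49M15, 49M37, 65K05, 65Y20, 90C33.

*Keywords and phrases.* Extrapolation, iteration complexity, Lavrentiev regularization, path-following, semismooth Newton method, state constraints.

## 1. INTRODUCTION

Optimal control problems with pointwise state constraints are usually solved through a sequence of regularized problems, so their cost depends on how much each solution helps in computing the next. We study this question for the model problem

$$
\left\{\begin{array}{l}
\text{minimize } \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\[2pt]
\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y\le y_b\text{ in }\Omega .
\end{array}\right. \tag{$P$}
$$

Its Lavrentiev regularization $(P_\epsilon)$, see [11], replaces the state constraints by

$$y_a\le y+\epsilon u\le y_b\quad\text{a.e. in }\Omega .$$

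For fixed $\epsilon>0$, the semismooth Newton method [6] converges locally superlinearly for $(P_\epsilon)$, and mesh-independence results are available [5,9]. Hintermüller and Yousept [10] addressed the passage $\epsilon\to0$. They proved that, under strict complementarity, the state and the adjoint state are differentiable in $\epsilon$, and they initialized Newton's method by extrapolating these two quantities. In their first test problem this keeps the number of steps per parameter nearly constant. It also outperforms classical continuation, which starts from the previous solution.

These findings suggest two possible theorems. The first would say that a suitable predictor and parameter sequence reach $\epsilon$ in $O(|\log\epsilon|)$ Newton steps, at least for smooth data with strict complementarity. The second would say that extrapolation is never much worse than continuation. We show that both are false.

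Theorem 4.1 provides a single problem with $C^\infty$ data, a Slater point, a smooth multiplier, and strict complementarity for all small $\epsilon>0$. On this problem, every method in the class of Section 3 needs at least $\epsilon^{-1/2+o(1)}$ steps. The class requires accurate solution of the subproblems and polynomial bounds on the size and reach of the predictor. It permits adaptive parameter sequences, extrapolation and sensitivities of any fixed order, and damping. Theorem 4.2 provides a problem on which, given exact previous solutions, continuation needs one step and the secant predictor of [10] needs at least nearly $\epsilon^{-1/2}$ steps. This persists when the parameter step is as small as any fixed power of $\epsilon$.

The closest lower-bound mechanism known to us is that of Papadopoulos and Hintermüller [12]. For discretized obstacle problems they prove that the plain active set method releases nodes one layer at a time. They name continuation and line searches as modifications outside their focus. Our Lemma 2.3 is a function space analogue of their peeling result. Such a result alone does not bound the cost of path-following, because a good predictor might leave nothing to peel. The main work here is to construct problems on which the predictor cannot avoid it. Path-following for the Moreau–Yosida regularization is analyzed in [7,8], with emphasis on the regularity of the path and on the regularization error. We are not aware of earlier lower bounds for these problems that hold across predictors and parameter sequences.

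Sections 1.1 and 1.2 fix the setting. Section 2 contains stability and localization estimates, and Section 3 defines the class of algorithms. The two examples are treated in Section 4.

### 1.1. General assumptions and notation

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be any bounded domain with smooth boundary $\Gamma$. Let $\alpha>0$ be arbitrary and $0<\epsilon\le1$. All data belong to $C^\infty(\bar\Omega)$, and $y_a<y_b$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we set

$$A=-\Delta,\qquad L=I+\alpha\Delta^2 .$$

Inverses and resolvents of $A$ refer to the domain $H^2(\Omega)\cap H_0^1(\Omega)$, on which $\|z\|_\infty\le C\|Az\|$. We use the operators

$$R_\epsilon=(I+\epsilon A)^{-1},\qquad T_\epsilon=AR_\epsilon=\epsilon^{-1}(I-R_\epsilon),\qquad H_\epsilon=R_\epsilon^2+\alpha T_\epsilon^2 ,$$

and drop the index when it is clear. The operator $R$ preserves positivity and is a contraction in $L^2$ and $L^\infty$. Moreover, $\|T\|\le\epsilon^{-1}$ and $\|Rz\|_\infty\le C\epsilon^{-1}\|z\|$.

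Given a small number $\sigma$, a quantity is called *negligible*, written $O(\sigma^\infty)$, if its modulus is at most $C_K\sigma^K$ for every $K$. The constants may depend on the data and on the integer $q$ introduced in Section 3. They never depend on points, active sets or iteration indices.

### 1.2. Standard results

By [11], the solution $(\bar y_\epsilon,\bar u_\epsilon)$ of $(P_\epsilon)$, its adjoint state $p_\epsilon$ and its multiplier $\mu_\epsilon\in L^2(\Omega)$ are characterized by

$$Ay=u,\qquad Ap=y-y_d+\mu,\qquad p+\alpha u+\epsilon\mu=0,\qquad y,p\in H^2\cap H^1_0, \tag{1.1}$$

together with the following conditions on $v:=y+\epsilon u$:

$$y_a\le v\le y_b,\qquad \mu\ge0\ \text{ where } v>y_a,\qquad \mu\le0\ \text{ where } v<y_b. \tag{1.2}$$

Taking $v$ as the unknown, as in [10,11], we see that (1.1) is equivalent to

$$y=Rv,\qquad u=Tv,\qquad p=-\alpha u-\epsilon\mu,\qquad \mu+Hv=Ry_d. \tag{1.3}$$

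Since $v=Rv+\epsilon Tv$, we have

$$c\|v\|^2\le\|Rv\|^2+\alpha\|Tv\|^2=(Hv,v)\le C\epsilon^{-2}\|v\|^2. \tag{1.4}$$

For a pair $(y,p)$ define

$$g_a=\epsilon p+\alpha(y_a-y),\qquad g_b=-\epsilon p+\alpha(y-y_b).$$

If (1.1) holds, then $g_a=-\epsilon^2\mu+\alpha(y_a-v)$ and $g_b=\epsilon^2\mu+\alpha(v-y_b)$. *Strict complementarity* ([10], Assumption 2.1) means that, at the solution, the zero sets of $g_a$ and $g_b$ have measure zero.

A *Newton step* with parameter $\epsilon$ evaluates $g_a$ and $g_b$ at a starting pair $(y^0,p^0)$ and forms the disjoint sets $\mathcal A_a=\{g_a>0\}$ and $\mathcal A_b=\{g_b>0\}$. It then solves (1.1) with

$$v=y_a\text{ on }\mathcal A_a,\qquad v=y_b\text{ on }\mathcal A_b,\qquad \mu=0\text{ on }\mathcal I:=\Omega\setminus(\mathcal A_a\cup\mathcal A_b). \tag{1.5}$$

This is one iteration of Algorithm 3.1 in [10]. For any pair $\mathcal A=(\mathcal A_a,\mathcal A_b)$ of disjoint measurable sets, $z(\epsilon,\mathcal A)=(y,u,p,\mu)$ denotes the solution of (1.1) and (1.5). Inclusions of sets are understood up to null sets.

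## 2. ESTIMATES FOR SOLUTIONS AND NEWTON ITERATES

### 2.1. Stability

**Lemma 2.1.**

(a) *The iterate $z(t,\mathcal A)$ exists, is unique, and is smooth in $t\in(0,1]$. For each $i\ge0$ there are $C_i,k_i$, independent of $\mathcal A$, such that $\|\partial_t^iy\|_\infty+\|\partial_t^ip\|_\infty\le C_it^{-k_i}$.*

(b) *If $\mu'+Hv'=0$, then for every measurable set $\mathcal I$,*
$$\|v'\|+\|\mu'\|\le C\epsilon^{-4}\big(\|v'\|_{L^2(\Omega\setminus\mathcal I)}+\|\mu'\|_{L^2(\mathcal I)}\big).$$

(c) *If $(\hat v,\hat\mu)$ satisfies (1.2) and $e=\hat\mu+H\hat v-Ry_d$, then $\bar v_\epsilon=\bar y_\epsilon+\epsilon\bar u_\epsilon$ satisfies*
$$\|\hat v-\bar v_\epsilon\|+\|T(\hat v-\bar v_\epsilon)\|\le C\|e\|.$$

*Proof.* Let $\Pi$ be multiplication by the characteristic function of $\mathcal I$. By (1.4), the inverse of $\Pi H\Pi$ on $L^2(\mathcal I)$ is uniformly bounded. Let $b$ equal the values prescribed in (1.5) on the active sets, and zero on $\mathcal I$. Then
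$$v=b+(\Pi H\Pi)^{-1}\Pi(Ry_d-Hb).$$
Since $\partial_tR=-TR$ and $\partial_tT=-T^2$, each $t$-derivative of $v,y,u,\mu$ is bounded in $L^2$ by a power of $1/t$. The two elliptic equations in (1.1) now give (a).

Assertion (b) follows from $\Pi H\Pi v'=-\Pi\mu'-\Pi H(I-\Pi)v'$ and (1.4).

For (c), put $v'=\hat v-\bar v_\epsilon$. Condition (1.2) gives $(\hat\mu-\mu_\epsilon,v')\ge0$. Hence $(Hv',v')\le(e,v')$, and (1.4) applies. $\square$

In both examples we prescribe the solution of $(P)$. Let $U,m\in C_c^\infty(\Omega)$ and $W\in C^\infty(\bar\Omega)$ satisfy $m\ge0$, $W\ge0$, $mW=0$, and $W>0$ on $\Gamma$. Put

$$Y=A^{-1}U,\qquad y_d=LY+m,\qquad y_b=Y+W,\qquad y_a=\min_{\bar\Omega}Y-1. \tag{2.1}$$

Then $(Y,U)$ solves $(P)$, with adjoint state $-\alpha U$ and multiplier $m$. For small $\delta>0$, the state $Y-\delta A^{-1}1$ is a Slater point.

**Lemma 2.2.** *For the data (2.1), the multiplier that corresponds to $v=Y$ in (1.3) is*

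$$\tilde\mu_\epsilon=R_\epsilon m+\epsilon R_\epsilon^2LU. \tag{2.2}$$

*Moreover, there is $C_0\ge1$ such that $\|p_\epsilon\|_\infty\le C_0$ and*

$$\|\bar u_\epsilon-U\|+\|\bar y_\epsilon-Y\|_\infty+\|\bar v_\epsilon-Y\|_\infty\le C_0\epsilon. \tag{2.3}$$

*In particular, the lower bound is inactive for small $\epsilon$.*

*Proof.* We have $HY=R^2LY$ and $(I-R)LY=\epsilon RLU$, which gives (2.2).

The pair $(Y,m)$ satisfies (1.2), and its residual $e=m-\tilde\mu_\epsilon$ has norm $O(\epsilon)$. Lemma 2.1(c) gives $\|\bar v_\epsilon-Y\|+\|T(\bar v_\epsilon-Y)\|\le C\epsilon$. Since $TY=RU=U+O(\epsilon)$, the first two terms in (2.3) are $O(\epsilon)$.

It also follows that $\mu_\epsilon=\tilde\mu_\epsilon-H(\bar v_\epsilon-Y)$ is bounded in $L^2$, so $p_\epsilon$ is bounded in $L^\infty$. Finally, by (1.2), $\bar v_\epsilon$ is the pointwise projection of $\bar v_\epsilon+\epsilon^2\mu_\epsilon/\alpha=\bar y_\epsilon-\epsilon p_\epsilon/\alpha$ onto $[y_a,y_b]$. This projection is nonexpansive and fixes $Y$, which bounds the third term. $\square$

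### 2.2. Localization

We repeatedly use a consequence of the maximum principle. Let $z$ be continuous on the closure of $B(x,d)\cap\Omega$ and of class $H^1$ in this set. Suppose that $(I+tA)z\ge a$ there and that $z\ge a$ on $\Gamma\cap B(x,d)$, where $a$ is a constant. Then

$$z(x)\ge a-2Ne^{-d/\sqrt{Nt}}\big(|a|+\sup|z|\big). \tag{2.4}$$

Indeed, the barrier $x'\mapsto\sum_i\cosh((x_i'-x_i)/\sqrt t)$ is annihilated by $I+tA$, equals $N$ at $x$, and is at least $\frac12e^{d/\sqrt{Nt}}$ on $\partial B(x,d)$.

Inside the active set, the multiplier is governed by the function

$$F_t:=y_d+tAy_d-Ly_b .$$

For the data (2.1),

$$F_t=m-LW+t(LU+Am). \tag{2.5}$$

**Lemma 2.3.** *Let $\sigma^3\le t\le1$ and $d=\sqrt t\,\log^2\sigma$, and suppose that $B(x,d)\subset\Omega$ is contained in $\mathcal A_b$. Then $z(t,\mathcal A)$ satisfies*

$$\inf_{B(x,d)}F_t-O(\sigma^\infty)\le\mu(x)\le\sup_{B(x,d)}F_t+O(\sigma^\infty). \tag{2.6}$$

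*If, in addition, $y_b=0$ and $y_d$ equals a constant $\tau$ on $B(x,d)$, then for each fixed $i\ge0$,*

$$\partial_t^iy(x)=O(\sigma^\infty),\qquad \partial_t^i\big(p(x)+t\tau\big)=O(\sigma^\infty). \tag{2.7}$$

*Proof.* On the ball we have $(I+tA)y=y_b$, $u=(y_b-y)/t$ and $\mu=-(p+\alpha u)/t$. Thus
$$\mu_1:=(I+tA)\mu=y_d-Ly=y_d-y-\alpha(Ay_b-u)/t,\qquad (I+tA)\mu_1=F_t .$$
By Lemma 2.1(a), $\mu$ and $\mu_1$ are continuous on the ball and bounded there by a fixed power of $1/\sigma$. We apply (2.4) with radius $d/2$, first to $\pm\mu_1$ and then to $\pm\mu$. The exponential factor is negligible, so (2.6) follows.

Under the additional assumption, $F_t=\tau$ on the ball, and (2.4) shows that $y(x)$ is negligible. Hence so is $p(x)+t\tau=\alpha y(x)/t-t(\mu(x)-\tau)$. The same argument works for all parameters in $[t/2,t]$, with the same $\mathcal A$.

Let $h$ be either of these two functions of the parameter. Lemma 2.1(a) gives $|h^{(i+1)}|\le C\sigma^{-k}$ for some $k$. For any large fixed $K$, the $i$-th backward difference quotient of $h$ with step $\sigma^K$ is negligible, and it differs from $h^{(i)}(t)$ by $O(\sigma^{K-k})$. This proves (2.7). $\square$

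The operator $H$ has no comparison principle. To localize exact solutions we use exponential weights instead, following the technique of Combes and Thomas [3] and Agmon [1].

**Lemma 2.4.** *Let $2\epsilon\le\ell^2\le1$, $x'\in\Omega$, and $\varphi(x)=-(1+|x-x'|^2/\ell^2)^{1/2}$. Then*
$$(Hw,e^{2\varphi}w)\ge-C\ell^{-4}\|e^\varphi w\|^2\qquad\text{for all }w\in L^2(\Omega).$$

*Proof.* For an operator $X$ write $X_\pm=e^{\pm\varphi}Xe^{\mp\varphi}$. With $z=e^\varphi w$, the left-hand side equals $(R_+z,R_-z)+\alpha(T_+z,T_-z)$. We have
$$A_\pm-A=\pm2\nabla\varphi\cdot\nabla\pm\Delta\varphi-|\nabla\varphi|^2,\qquad|\nabla\varphi|\le\ell^{-1},\qquad|\Delta\varphi|\le N\ell^{-2}.$$
Integration by parts gives $(A_\pm h,h)\ge-\ell^{-2}\|h\|^2$ for $h\in H^2\cap H_0^1$. Hence $\|R_\pm\|\le2$.

Next, $T_\pm-T=R_\pm(A_\pm-A)R$ and $\|\nabla Rz\|^2=(Tz,Rz)\le\|Tz\|\|z\|$. By Young's inequality,
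$$\|(T_\pm-T)z\|\le E:=\tfrac14\|Tz\|+C\ell^{-2}\|z\|.$$
Therefore $(T_+z,T_-z)\ge\|Tz\|^2-2E\|Tz\|-E^2\ge-C\ell^{-4}\|z\|^2$. $\square$

## 3. EXTRAPOLATION-BASED ALGORITHMS

We now specify the methods to which the first lower bound applies.

**Definition 3.1.** Let $q\ge2$ be an integer. A *path-following method of class $q$* passes through parameters $1\ge\epsilon_0>\epsilon_1>\dots\to0$. Stage $n$ consists of $\nu_n\ge1$ Newton steps with parameter $\epsilon_n$, and its last iterate is its *output*. For all sufficiently large $n$ we require the following.

(i) Every Newton step of stage $n$ starts from a finite sum
$$(y^0,p^0)=\sum_j\sum_{i=0}^qc_{ji}\,\partial_t^i(y,p)(t_j,\mathcal A_j).$$
Each $z(t_j,\mathcal A_j)$ is either an earlier iterate of stage $n$, or the output of an earlier stage with parameter $t_j\le\epsilon_n^{1/q}$. The coefficients satisfy

$$\sum_{j,i}|c_{ji}|\le\epsilon_n^{-q},\qquad\sum_j(c_{j0}t_j+c_{j1})\ge\epsilon_n^q. \tag{3.1}$$

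(ii) The output of stage $n$ satisfies
$$\|y-\bar y_{\epsilon_n}\|_\infty+\|u-\bar u_{\epsilon_n}\|_\infty+\|\mu-\mu_{\epsilon_n}\|_\infty\le\epsilon_n^{2q}.$$

The parameters and coefficients may be chosen with full knowledge of the data. The coefficients may also be measurable functions of $x$ that satisfy (3.1) pointwise.

**Remark 3.1.** The second sum in (3.1) is the value that the formula assigns to the function $t\mapsto t$, so this is a weak consistency condition. The sum equals $\epsilon_n$ for any formula that is exact on affine functions, and $\epsilon_{n-1}$ for classical continuation. Conditions (3.1) are preserved under convex combinations, so Newton steps with arbitrary damping factors in $(0,1]$ are included.

**Remark 3.2.** With a fixed reduction factor, both predictors of [10] satisfy (i) with $q=2$. One uses backward differences and the other uses sensitivities. By sensitivities we mean the true derivatives: differentiating the third equation of (1.1) produces a term $\mu$ that is absent from the printed formula (2.27) of [10]. The stopping rule of [10], coincidence of consecutive active sets, returns the exact solution and so implies (ii).

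## 4. LOWER BOUNDS

Both examples are assembled from shrinking cells. Given $x_*\in\Omega$ and a small $\rho>0$, let

$$x_k=x_*+40\rho k^{-1}e_1,\qquad r_k=\rho k^{-2},\qquad k\ge1 .$$

The balls $B(x_k,9r_k)$ are disjoint and lie in $B(x_*,50\rho)$, which we take to be compactly contained in $\Omega$. In the $k$-th ball we write $s=|x-x_k|/r_k$.

For integers $j\ge1$, let $\chi_j=\chi_j(s)$ be a smooth nonincreasing function that equals $1$ for $s\le j$, vanishes for $s\ge j+1$, and is real analytic on $(j,j+1)$.

With $\beta=(4\alpha)^{-1/4}$, the function $\Phi(x)=2\cosh(\beta\, x\cdot e_1)\cos(\beta\, x\cdot e_1)-1$ satisfies $L\Phi=-1$ and $\Phi(0)=1$. Near the origin, $\frac34\le\Phi\le1$. For small $\rho$, the functions $V_k=\chi_2(s)\Phi(x-x_k)$ therefore satisfy

$$0\le V_k\le1=V_k(x_k),\qquad |D^jV_k|\le C_jr_k^{-j},\qquad V_k\ge\tfrac34\ \text{ and }\ LV_k=-1\ \text{ for }s\le2. \tag{4.1}$$

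### 4.1. Example 1

In this example the core of cell $k$ is active when $\epsilon$ is moderately larger than $2^{-k}$. There the path is affine in $\epsilon$ up to negligible terms, so it gives a predictor no warning that the core is about to be released. The release is triggered in a surrounding shell, and a further shell isolates the cell from all the others.

Set
$$\sigma_k=2^{-k},\qquad\gamma_k=2^{-\sqrt k},\qquad\omega_k=\gamma_kr_k^3,\qquad\tau_k=\sigma_k\gamma_kr_k^5 .$$
Then $r_k$, $\gamma_k$ and $\omega_k$ are of size $\sigma_k^{o(1)}$, and $\tau_k=\sigma_k^{1+o(1)}$.

Let $\psi_k$ be the radial solution of $LA\psi_k=\gamma_k(1-\chi_1)$ on $s\le5$ that vanishes for $s\le1$. Writing $\psi_k=\gamma_kr_k^6\Psi_k(s)$, we obtain the radial equation
$$-\alpha\Delta^3\Psi_k-r_k^4\Delta\Psi_k=1-\chi_1$$
in the scaled variable. This is a linear initial value problem on $[1,5]$ whose coefficients are smooth uniformly in $k$. Hence $|D^j\psi_k|\le C_j\gamma_kr_k^{6-j}$.

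Let $\Theta(x)=\exp(-|x-x_*|^{-2})$. With sums over $k\ge k_0$, define

$$Y=\sum_k(\chi_4\psi_k-\tau_kV_k),\qquad m=\sum_k\omega_k(\chi_6-\chi_3),\qquad W=\Theta+\sum_k(\tau_kV_k-\Theta\chi_7). \tag{4.2}$$

The summands have disjoint supports, and each of their derivatives tends to zero uniformly as $k\to\infty$. Thus all three functions are smooth. Moreover $m,W\ge0$, $mW=0$, and $W>0$ on $\Gamma$. We take $U=AY$ and the data (2.1).

In cell $k$ we have

$$y_b=0\ \text{ and }\ y_d=\tau_k\ \text{ for }s\le1,\qquad Y(x_k)=-\tau_k,\qquad W=0\ \text{ for }3\le s\le7 . \tag{4.3}$$

Formula (2.5) yields, with $C$ independent of $k$ and $t$,

$$
\begin{aligned}
F_t&=\tau_k+t\gamma_k(1-\chi_1)&&\text{for }s\le2,\\
F_t&\ge\gamma_k\,(t-C\sigma_kr_k-Ct\sigma_k/r_k)&&\text{for }2\le s\le3,\\
F_t&\ge t\gamma_k(1-Cr_k)&&\text{for }3\le s\le4,\\
F_t&\ge\omega_k-Ct\gamma_k&&\text{for }4\le s\le5,\\
F_t&=\omega_k&&\text{for }5\le s\le6 .
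\end{aligned} \tag{4.4}
$$

We fix $k_0$ so that $Cr_k+C\sigma_k/r_k\le\frac12$ for all $k\ge k_0$. The data are now fixed, and they do not depend on $q$.

**Lemma 4.1.** *Strict complementarity holds for all sufficiently small $\epsilon>0$.*

*Proof.* By Lemma 2.2, $\bar v_\epsilon>y_a$ and $\mu_\epsilon\ge0$, so $g_a<0$. Let $Z=\{g_b=0\}$, and write $(y,u,p,\mu)$ for the solution. By (1.2), $\mu=0$ and $v=y_b$ a.e. on $Z$. Consequently $\alpha u=-p$ there.

The Laplacian of an $H^2$ function vanishes a.e. on its zero set (apply [4], Lemma 7.7, twice). For $g_b$, this shows that
$$h:=\epsilon(y_d-y)-p-\alpha Ay_b\in H^2(\Omega)$$
vanishes a.e. on $Z$. For $h$, it then gives $0=Ah=F_\epsilon$ a.e. on $Z$. It remains to show that $F_\epsilon\ne0$ a.e.

By (4.4), $F_\epsilon>0$ for $s\in[0,2]\cup[3,4]\cup[5,6]$. On each of the shells $2<s<3$, $4<s<5$ and $6<s<7$, the function $F_\epsilon$ is analytic, and by continuity it is not identically zero.

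Outside the balls $B(x_k,8r_k)$ we have $F_\epsilon=-L\Theta$. This function is analytic on $\mathbb R^N\setminus\{x_*\}$ and tends to $-1$ at infinity. On the shell $7<s<8$, $F_\epsilon$ is analytic and agrees with $-L\Theta$ to infinite order at $s=8$, so it is again nontrivial. Since a nontrivial analytic function on a connected open set has a null zero set, the proof is complete. $\square$

The next lemma identifies the exact solution in the core of a cell, whatever happens in the other cells. Its first step is in the spirit of energy methods for compact support in fourth order problems [2].

**Lemma 4.2.** *Let $q\ge2$. For all sufficiently large $k$ and all $\epsilon\in[\sigma_k,\sigma_k^{1/q}]$,*
$$\bar v_\epsilon=y_b\quad\text{and}\quad\mu_\epsilon\ge\tau_k/2\qquad\text{a.e. in }B(x_k,r_k/2).$$

*Proof.* We drop the index $k$. Put $w=y_b-\bar v_\epsilon\ge0$ and $f=Ry_d-Hy_b$. Then $\|f\|\le C\epsilon^{-2}$ and
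$$\mu_\epsilon=f+Hw,\qquad\mu_\epsilon w=0 .$$
By (2.3) and (4.3), $w$ is uniformly bounded, and $w\le C_0\epsilon$ for $3\le s\le7$.

By (4.4), $F_\epsilon\ge0$ for $s\le6$ and $F_\epsilon\ge\omega/2$ for $4\le s\le6$. The function $f$ is the multiplier of the iterate with $\mathcal A_b=\Omega$. Since $\sqrt\epsilon\log^2\sigma=o(r)$, Lemma 2.3 gives

$$
\begin{aligned}
f&\ge-O(\sigma^\infty)&&\text{for }s\le5.75,\\
f&\ge\omega/3&&\text{for }4.25\le s\le5.75,\\
f&=\tau+O(\sigma^\infty)&&\text{for }s\le0.5 .
\end{aligned} \tag{4.5}
$$

Split $w=w_1+w_2+w_3$ into its restrictions to $\{s<4.5\}$, to the shell $\{4.5\le s\le5.5\}$, and to the rest of $\Omega$.

*Step 1: the shell.* Let $x'$ belong to the shell and set $\ell=\epsilon^{1/5}$. Lemma 2.4 yields
$$0=(\mu_\epsilon,e^{2\varphi}w)\ge\int_\Omega e^{2\varphi}w\,(f-C\ell^{-4}w)\,dx .$$
On $B(x',r/4)$ the last factor is at least $\omega/3-C\epsilon^{1/5}\ge\omega/4$. Outside this ball, $e^{2\varphi}\le e^{-r/(2\ell)}$, which is negligible because $r/\ell\ge\sigma^{-1/(5q)+o(1)}$.

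Since $e^{2\varphi}\ge e^{-3}$ on $B(x',\ell)$, the integral of $w$ over $B(x',\ell)$ is negligible. The shell is covered by $O(\ell^{-N})$ such balls, and $w$ is bounded. Hence $\|w_2\|=O(\sigma^\infty)$.

*Step 2: the interior.* Write
$$H=\alpha\epsilon^{-2}I+Q,\qquad Q=(1+\alpha\epsilon^{-2})R^2-2\alpha\epsilon^{-2}R .$$
For $s<5.5$ we have $(I+\epsilon A)Rw_3=0$ and $(I+\epsilon A)R^2w_3=Rw_3$. Two applications of (2.4) show that $Hw_3=Qw_3$ is uniformly negligible for $s\le4.5$. With (4.5), Step 1 and (1.4), we obtain
$$0=(\mu_\epsilon,w_1)\ge c\|w_1\|^2-O(\sigma^\infty).$$
Thus $\|w_1\|$ is negligible, and so is $\|Q(w_1+w_2)\|_\infty$. For $s\le\frac12$ it follows that
$$\mu_\epsilon-\alpha\epsilon^{-2}w=f+Qw=\tau+O(\sigma^\infty)\ge\tau/2 .$$
Therefore $\mu_\epsilon\ge\tau/2$ there, and complementarity gives $w=0$. $\square$

**Theorem 4.1.** *The $C^\infty$ data given by (2.1) and (4.2) admit a Slater point, and strict complementarity holds for all small $\epsilon>0$. For every $q\ge2$, every path-following method of class $q$, and every $\delta>0$,*
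$$\nu_0+\nu_1+\dots+\nu_n\ge\epsilon_n^{-1/2+\delta}\qquad\text{for all sufficiently large }n .$$

*Proof.* Only the lower bound remains to be shown. For large $n$, let $k$ be the largest index with $\tau_k\ge4C_0\epsilon_n$, and write $\sigma,\tau,r$ for $\sigma_k,\tau_k,r_k$. Since $\tau_{k+1}/\tau_k\to\frac12$, we have $\tau\le12C_0\epsilon_n$. Consequently
$$\sigma=\epsilon_n^{1+o(1)},\qquad\sigma^2\le\epsilon_n<\sigma .$$

Let $n_0\le n$ be the first stage with $\epsilon_{n_0}<\sigma$; note that $n_0\to\infty$ as $n\to\infty$. Number the Newton steps of stages $n_0,\dots,n$ consecutively by $l=1,\dots,\nu$, and put $d=\sqrt\sigma\log^2\sigma$. We call an iterate *flat* on a set if (2.7) holds on that set for $0\le i\le q$.

First consider an output of a stage before $n_0$ that is used in one of these steps. By Definition 3.1(i), its parameter $t$ lies in $[\sigma,\sigma^{1/q}]$. By (ii), its error is at most $t^{2q}\le\sigma^2=o(\tau)$. Lemma 4.2 then shows that it satisfies $\mu>0$ and $v>y_a$ on $B(x_k,r/2)$. By (1.5), this ball lies in its upper active set. By Lemma 2.3 and (4.3), the output is flat on $B(x_k,r/4)$.

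We claim that, for $l\le\min\{\nu,r/(8d)\}$, the upper active set of step $l$ contains
$$B_l:=B\big(x_k,\,r/4-(l-1)d\big).$$
Suppose that this holds for all $l'<l$. The parameters of those steps lie in $[\sigma^2,\sigma)$, so by Lemma 2.3 the iterate of step $l'$ is flat on $B_{l'+1}\supset B_l$. Hence every iterate that enters the starting pair of step $l$ is flat on $B_l$.

Let $\epsilon\ge\sigma^2$ be the parameter of step $l$. By the first condition in (3.1),
$$y^0=O(\sigma^\infty),\qquad p^0=-\tau\sum_j(c_{j0}t_j+c_{j1})+O(\sigma^\infty)\qquad\text{on }B_l .$$
By the second condition, and because $y_b=0$ on $B_l$,
$$g_b\ge\tau\epsilon^{q+1}-O(\sigma^\infty)\ge\sigma^{2q+4}-O(\sigma^\infty)>0\qquad\text{on }B_l .$$
This proves the claim. The constants do not accumulate in the induction, since each step passes on only an inclusion of sets and Lemma 2.3 is uniform in $\mathcal A$.

Suppose now that $\nu\le r/(8d)$. Then the output of stage $n$ is flat at $x_k$, so $|y(x_k)|\le\tau/4$. On the other hand, (2.3) and (4.3) give $\bar y_{\epsilon_n}(x_k)\le-3\tau/4$. Therefore

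$$\|y-\bar y_{\epsilon_n}\|_\infty\ge\tau/2\ge2C_0\epsilon_n, \tag{4.6}$$

which contradicts Definition 3.1(ii). We conclude that $\nu>r/(8d)=\epsilon_n^{-1/2+o(1)}$. $\square$

The bound can also be stated in terms of the accuracy achieved for the original problem.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $u_n$ be the control returned by stage $n$. For every $\delta>0$ and all large $n$,*
$$\nu_0+\dots+\nu_n\ge\|u_n-U\|^{-1/2+\delta}.$$

*Proof.* Choose $k$ with $\sigma_k\le\epsilon_n<2\sigma_k$. By Lemma 4.2, $(I+\epsilon_nA)\bar y_{\epsilon_n}=0$ on $B(x_k,r_k/2)$, so (2.4) shows that $\bar y_{\epsilon_n}(x_k)$ is negligible. Since $Y(x_k)=-\tau_k$,
$$\|\bar u_{\epsilon_n}-U\|\ge c\|\bar y_{\epsilon_n}-Y\|_\infty\ge\epsilon_n^{1+o(1)} .$$
Together with (2.3) and Definition 3.1(ii), this gives $\|u_n-U\|=\epsilon_n^{1+o(1)}$. The assertion follows from Theorem 4.1. $\square$

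**Remark 4.1.** The proof uses the accuracy of the earlier stages, but the bound does not come from a tight tolerance in stage $n$. By (4.6), until the stated number of steps has been taken, the state error of that stage exceeds the regularization error itself.

### 4.2. Example 2

We now compare the secant predictor of [10] with classical continuation. The idea is to make their errors in $g_b$ have opposite signs on cells where the gap $W$ is very small.

Consider the biharmonic polynomial $\zeta_0(\xi)=(1-|\xi|^2)(1+\frac34\xi_1)$. It is negative for $1<|\xi|<\frac43$. Since $\Delta\zeta_0=-2N-\frac34(2N+4)\xi_1$, both $\zeta_0$ and $\Delta\zeta_0$ are positive at $\xi_*=-0.9\,e_1$.

Fix a point $\hat x\in\Omega$ and write $\xi=(x-\hat x)/\varrho$, with $\varrho$ so small that $\{|\xi|\le2\}\subset\Omega$. Let $\zeta=\zeta_0+\zeta_1$, where
$$\alpha\Delta_\xi^2\zeta_1+\varrho^4\zeta_1=-\varrho^4\zeta_0\ \text{ for }|\xi|<2,\qquad\zeta_1=\Delta_\xi\zeta_1=0\ \text{ for }|\xi|=2 .$$
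Then $L\zeta=0$, and $\zeta_1=O(\varrho^4)$ in $C^2$ with respect to $\xi$. We may therefore fix $\varrho$ so that the following hold:

- $\zeta<0$ for $1.05\le|\xi|\le1.3$;
- $\zeta\ge2c_0$ and $\Delta\zeta\ge2c_0$ on a closed ball $D\subset\{|\xi|<1\}$, for some $c_0>0$.

Let $U$ be the product of $\zeta$ with a nonnegative smooth cutoff that equals $1$ for $|\xi|\le1.2$ and vanishes for $|\xi|\ge1.3$. Let $m\ge0$ be smooth, equal to $1$ for $1.15\le|\xi|\le1.35$, and supported in $\{1.1\le|\xi|\le1.4\}$. Place the cells inside $D$ and set
$$W=W_\Gamma+\sum_{k\ge1}2^{-k}V_k ,$$
where $W_\Gamma\ge0$ is smooth, vanishes for $|\xi|\le1.5$, and is positive on $\Gamma$. The data are again given by (2.1). We do not assert strict complementarity for this example.

In this subsection $q\ge2$ is fixed, and negligible means $O(\epsilon^\infty)$. For $\epsilon\le t\le\epsilon^{1/q}$, the functions
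$$\tilde y_t=R_tY,\qquad\tilde u_t=R_tU,\qquad\tilde p_t=-\alpha\tilde u_t-t\tilde\mu_t ,$$
with $\tilde\mu_t$ from (2.2), solve (1.1) with parameter $t$ and $v=Y$. Define the shells
$$\Sigma=\{1.05\le|\xi|\le1.45\},\qquad\Sigma'=\{1.18\le|\xi|\le1.32\}.$$

**Lemma 4.3.** *For small $\epsilon$, the following hold uniformly for $\epsilon\le t\le\epsilon^{1/q}$.*

(a) *We have $\tilde\mu_t\ge\frac12$ on $\Sigma'$, $\tilde\mu_t=R_tm+O(\epsilon^\infty)$ outside $\Sigma'$, and $\tilde\mu_t=O(\epsilon^\infty)$ outside $\Sigma$.*

(b) *We have $\tilde u_t\le O(\epsilon^\infty)$ on $\Sigma$, and $\tilde u_t\ge-O(\epsilon^\infty)$ on $\{W>0\}$.*

(c) *We have $\|\bar y_t-\tilde y_t\|_\infty+\|p_t-\tilde p_t\|_\infty+\|\bar u_t-\tilde u_t\|=O(\epsilon^\infty)$.*

*Proof.* Let $h$ be a fixed bounded function. By (2.4), $R_th$ and $R_t^2h$ are negligible at any fixed positive distance from $\operatorname{supp}h$. If $h\in C_c^\infty(\Omega)$, then also $R_th=h-tR_tAh=h+O(t)$ uniformly.

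Since $LU$ is supported in $\{1.2\le|\xi|\le1.3\}$, assertion (a) follows from (2.2).

The support of $\max(U,0)$ has positive distance from $\Sigma$, which gives the first part of (b). For the second part, note that $U\ge2c_0$ on $D$ and that $\operatorname{supp}W_\Gamma$ has positive distance from $\operatorname{supp}U$.

For (c), let $\hat\mu=\max(\tilde\mu_t,0)$ on $\Sigma$ and $\hat\mu=0$ elsewhere. Since $W=0$ on $\Sigma$, the pair $(Y,\hat\mu)$ satisfies (1.2). Its residual $\hat\mu-\tilde\mu_t$ is negligible by (a). Lemma 2.1(c) shows that $\|\bar v_t-Y\|$ is negligible, and (1.3) and (1.1) give (c). $\square$

**Theorem 4.2.** *Consider the $C^\infty$ data of Example 2 and let $q\ge2$. There are $c,C>0$ such that the following holds for all small $\epsilon$. Let*
$$\epsilon<t_1<t_2\le\epsilon^{1/q},\qquad t_1-\epsilon\ge\epsilon^q,\qquad t_2-t_1\ge\epsilon^q ,$$
*and put $\Lambda=(t_1-\epsilon)(t_2-\epsilon)$. Apply the undamped Newton method to $(P_\epsilon)$.*

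(a) *Started from $(\bar y_{t_1},p_{t_1})$, the first iterate satisfies*
$$\|y^1-\bar y_\epsilon\|_\infty+\|p^1-p_\epsilon\|_\infty+\|u^1-\bar u_\epsilon\|=O(\epsilon^\infty).$$

(b) *The secant extrapolation*
$$(y^0,p^0)=(\bar y_{t_1},p_{t_1})+\frac{t_1-\epsilon}{t_2-t_1}\big(\bar y_{t_1}-\bar y_{t_2},\,p_{t_1}-p_{t_2}\big)$$
*satisfies $\|y^0-\bar y_\epsilon\|_\infty\le C\Lambda$. Started from it, the iterates satisfy*
$$\|y^l-\bar y_\epsilon\|_\infty\ge c\Lambda\qquad\text{for all }1\le l\le c\,\epsilon^{-1/2}|\log\epsilon|^{-4}.$$

*Proof.* Evaluate $g_b$, with parameter $\epsilon$, at the pair $(\bar y_t,p_t)$. Lemma 4.3(c) and the identity $\tilde y_t=Y-t\tilde u_t$ give

$$g_b=\epsilon t\tilde\mu_t-\alpha(t-\epsilon)\tilde u_t-\alpha W+O(\epsilon^\infty). \tag{4.7}$$

(a) Take $t=t_1$. By Lemma 2.2, $\mathcal A_a$ is empty. At points of $\mathcal A_b$ where $W>0$, formula (4.7) and Lemma 4.3(a),(b) show that $W$ is negligible. Hence $v^1-Y=W$ is negligible on all of $\mathcal A_b$.

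We next show that $\tilde\mu_\epsilon$ is negligible on $\mathcal I$. Outside $\Sigma$ this is Lemma 4.3(a). On $\mathcal I\cap\Sigma$ we have $W=0$ and $g_b\le0$, so (4.7) and Lemma 4.3(b) give $\tilde\mu_t\le O(\epsilon^\infty)$. Such points therefore lie outside $\Sigma'$, and $R_tm$ is negligible at them. The identity $tR_t-\epsilon R_\epsilon=(t-\epsilon)R_tR_\epsilon$ implies
$$0\le R_\epsilon m\le(t/\epsilon)R_tm .$$
Thus $\tilde\mu_\epsilon$ is negligible at these points as well.

By Lemma 2.1(b), $v^1-Y$ and $\mu^1-\tilde\mu_\epsilon$ are negligible in $L^2(\Omega)$. Assertion (a) now follows from (1.3), (1.1) and Lemma 4.3(c).

(b) The secant coefficients are $O(\epsilon^{-q})$, so negligible terms stay negligible, while $\Lambda\ge\epsilon^{2q}$. Since $\partial_t^2\tilde y_t=2R_t^3AU$ is uniformly bounded, the error formula for linear interpolation gives $\|y^0-\bar y_\epsilon\|_\infty\le C\Lambda$.

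Fix $x\in D$ and put $h(t)=-\alpha(t-\epsilon)(R_tU)(x)$. Then $h(\epsilon)=0$ and
$$h''(t)=2\alpha(R_t^2AU)(x)-2\alpha(t-\epsilon)(R_t^3A^2U)(x)=-2\alpha\Delta U(x)+O(t).$$
The line through $(t_1,h(t_1))$ and $(t_2,h(t_2))$ therefore takes the value $\alpha\Lambda\,(\Delta U(x)+O(t_2))$ at $\epsilon$. The function $g_b$ is affine in the starting pair, and $\tilde\mu_t$ is negligible on $D$. Hence (4.7) shows that the extrapolated pair satisfies
$$g_b\ge\alpha(c_0\Lambda-W)\qquad\text{on }D .$$

Let $k$ be the smallest index with $\tau:=2^{-k}<c_0\Lambda$. Then $\tau\ge c_0\Lambda/2$ and $k\le C|\log\epsilon|$. By (4.1), the upper active set of the first step contains $B(x_k,r_k)$. By (2.5), $F_\epsilon=\tau$ on this ball.

We apply Lemma 2.3 with $\sigma=t=\epsilon$ and $d=\sqrt\epsilon\log^2\epsilon$. Suppose that the upper active set of a step contains $B(x_k,r)$, where $d<r\le r_k$. Then its iterate satisfies $g_b=\epsilon^2\mu\ge\epsilon^2\tau/2>0$ on $B(x_k,r-d)$, so this smaller ball is active in the next step. It follows that $B(x_k,r_k/2)$ is active in all steps $l\le r_k/(2d)$, and
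$$r_k/(2d)\ge c\,\epsilon^{-1/2}|\log\epsilon|^{-4}.$$

For these $l$ we have $(I+\epsilon A)(y^l-\tilde y_\epsilon)=W\ge\frac34\tau$ on $B(x_k,r_k/2)$. By (2.4), Lemma 2.1(a) and Lemma 4.3(c),
$$y^l(x_k)-\bar y_\epsilon(x_k)\ge\tfrac34\tau-O(\epsilon^\infty)\ge c_0\Lambda/4 .\qquad\square$$

**Remark 4.2.** For a fixed reduction factor, Theorem 4.2 applies at every sufficiently late stage, with $\Lambda$ of order $\epsilon^2$. It also applies to steps of size $\epsilon^q$ with $q$ arbitrarily large, so shortening the step by a power of $\epsilon$ does not restore fast convergence. The extrapolated state is the better initial guess in norm, since $\tilde y_\epsilon-\tilde y_{t_1}=(t_1-\epsilon)R_\epsilon R_{t_1}U$ has size comparable to $t_1-\epsilon$, which is much larger than $\Lambda$. What determines the iteration count here is the sign of the error in $g_b$.

## 5. CONCLUSION

Differentiability of the Lavrentiev path does not imply that the path can be followed cheaply. Even with smooth data, a Slater point and strict complementarity for all small positive parameters, no method in the class of Section 3 can guarantee a total step count $O(\epsilon^{-\theta})$ with $\theta<\frac12$. Moreover, secant extrapolation can be slower than classical continuation by a factor of nearly $\epsilon^{-1/2}$. A theorem that explains the good performance observed in [10] therefore needs further hypotheses. Quantitative nondegeneracy of the limiting active set, which both examples lack, is a natural candidate.

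We have not proved a matching upper bound. Our results concern the iteration in function space, and they do not cover nested meshes, non-monotone parameter sequences, or methods that solve the intermediate problems only coarsely.
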